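\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Linear Convergence\\ for Optimal Control of the Cattaneo Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear-quadratic tracking problem for the Cattaneo equation with
distributed control and positive control cost. Blauth, Pinnau, Andres, and
Totzeck proved that, for regular and compatible data, the optimal controls and
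states converge linearly to those for the heat equation as the delay time $\tau$
vanishes. We derive their theorem from one elementary energy inequality, using no
adjoint equation and no bound on second time derivatives of the Cattaneo states.
The key fact is that the linear control-to-state operators differ by at most
$\tau$ in the operator norm of space-time $L^2$. For the controls, this yields the
linear rate for every non-empty closed convex admissible set and all initial data
in $H^1_0\times L^2$. For the states, we obtain the linear rate in $H^1_0$,
uniformly in time, if the limit control is $H^1$ in time and the initial drift
belongs to $H^1_0$ and is compatible. An example shows that the rate is sharp.
\end{abstract}

\section{Introduction}

In the model of Cattaneo \cite{Cattaneo}, the heat flux responds to the
temperature gradient with a delay time $\tau>0$. On a bounded Lipschitz domain
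$\Omega\subset\mathbb{R}^d$ and up to a time $T>0$, the temperature generated by a
source $u$ then solves
\begin{equation}\label{eq:cattaneo}
\begin{alignedat}{2}
\tau y_\tau''+y_\tau'-\Delta y_\tau&=u &\quad&\text{in }(0,T)\times\Omega,\\
y_\tau&=0 &&\text{on }(0,T)\times\partial\Omega,\\
y_\tau(0)=y_0,\quad y_\tau'(0)&=y_1 &&\text{in }\Omega,
\end{alignedat}
\end{equation}
where primes stand for time derivatives. Without delay, it solves
\begin{equation}\label{eq:heat}
\begin{alignedat}{2}
y'-\Delta y&=u &\quad&\text{in }(0,T)\times\Omega,\\
y&=0 &&\text{on }(0,T)\times\partial\Omega,\\
y(0)&=y_0 &&\text{in }\Omega.
\end{alignedat}
\end{equation}
Let $|\cdot|$ and $\|\cdot\|$ be the norms of $L^2(\Omega)$ and
$L^2(0,T;L^2(\Omega))$. Given a desired state $y_d$, a set $\Uad$ of admissible
controls, $\lambda>0$, and $\nu\in\{0,1\}$, we compare the problems
\begin{align}
&\min_{u\in\Uad}\ \frac12\|y_\tau-y_d\|^2+\frac{\nu\tau}{2}|y_\tau(T)-y_d(T)|^2
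 +\frac\lambda2\|u\|^2 &&\text{s.t. \eqref{eq:cattaneo},}\label{eq:ocp_c}\\
&\min_{u\in\Uad}\ \frac12\|y-y_d\|^2+\frac\lambda2\|u\|^2
 &&\text{s.t. \eqref{eq:heat}.}\label{eq:ocp_h}
\end{align}

Convergence of the optimal pairs as $\tau\to0$, without a rate, goes back to
Blauth \cite{Blauth}. The main theorem of Blauth, Pinnau, Andres, and Totzeck
\cite{BPAT} gives the rate $\mathcal{O}(\tau)$ for the controls in
$L^2(0,T;L^2(\Omega))$ and for the states in $L^2(0,T;H^1_0(\Omega))$, provided
that $\nu=1$ and Assumption~\ref{ass:strong} below holds. Their proof is the only
one we know. It develops $\tau$-uniform Galerkin estimates, differentiates the
Cattaneo equation and its adjoint in time, bounds the second derivatives of both
solutions uniformly in $\tau$, and tests the two optimality systems against each
other. This requires a uniform bound on the derivatives of the controls and a
compatibility condition for each of the two equations. The choice $\nu=1$
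supplies the condition for the adjoint.

We integrate in time instead. Let $S_\tau u$ and $Su$ solve \eqref{eq:cattaneo}
and \eqref{eq:heat} with zero initial data. The primitive of $S_\tau u-Su$ solves
a Cattaneo equation with source $-\tau(Su)'$, and the basic energy inequality
gives
\begin{equation}\label{eq:key}
\|S_\tau u-Su\|\le\tau\|u\|\qquad\text{for all }u\in L^2(0,T;L^2(\Omega)).
\end{equation}
As \eqref{eq:key} asks for no smoothness of $u$, it applies directly to the
difference of the optimal controls. No adjoint state is needed, and the only
equation that we differentiate is the heat equation for the limit state.

The limit $\tau\to0$ for the forward problem is classical, see Kisy\'nski
\cite{Kisynski}, Lions \cite{Lions73}, and Chill and Haraux \cite{ChillHaraux}.
Estimating the time primitive of a solution is a device of Ikehata and Matsuyama
\cite{IM}, who modified an idea of Morawetz, and Ikehata \cite{Ikehata} applied it
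to this limit. The variant used here, in which the primitive is inserted into the
second order equation, comes from Sobajima \cite{Sobajima} and Ikehata and
Sobajima \cite{IS}. Our Lemma~\ref{lem:comparison} is a version with a source term
of the argument in \cite[Lemmas~3.2 and~3.3]{IS}. Comparing two variational
inequalities is standard in the error analysis of optimal control problems (see,
e.g., \cite{Falk}) and is also done in \cite{BPAT}, there with adjoint states.
More recently, Lee \cite{Lee} obtained rates for optimal controls and
control-to-state operators in a singular limit of poroviscoelasticity, and
\cite{CS,CRS} study the convergence of optimal controls for phase field systems
with hyperbolic relaxation. Our contribution is the observation that the estimate
for the primitive replaces the adjoint and higher order analysis of \cite{BPAT}.

Section~\ref{sec:wellposed} collects the assumptions and the textbook facts for
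fixed $\tau$. Section~\ref{sec:asymptotic} contains the entire proof, and the
theorem of \cite{BPAT} appears there as Corollary~\ref{cor:main}. In
Section~\ref{sec:example} we show that the rate cannot be improved, and
Section~\ref{sec:conclusion} concludes.

\subsection{Preliminaries and Notation}

We abbreviate $U:=L^2(0,T;L^2(\Omega))$ and write $(\cdot,\cdot)$ and
$\ip{\cdot}{\cdot}$ for the scalar products of $L^2(\Omega)$ and $U$. The space
$H^1_0(\Omega)$ carries the norm $|\nabla\cdot|$, and $\Delta$ is understood as an
operator from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$. We fix an orthonormal basis
$(w_k)$ of $L^2(\Omega)$ with $w_k\in H^1_0(\Omega)$ and $-\Delta w_k=\mu_kw_k$,
$\mu_k>0$. Then $|\nabla v|^2=\sum_k\mu_k(v,w_k)^2$ for $v\in H^1_0(\Omega)$.
Terms with the factor $\nu$ are omitted if $\nu=0$.

\section{The State Equations and the Optimal Control Problems}
\label{sec:wellposed}

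\subsection{The State Equations}

As in \cite{BPAT}, the solution spaces are
\begin{align*}
W(0,T)&:=\{v\in L^2(0,T;H^1_0(\Omega)) \mid v'\in U\},\\
Y(0,T)&:=\{v\in W(0,T)\mid v''\in L^2(0,T;H^{-1}(\Omega))\},
\end{align*}
and the equations are required to hold in $L^2(0,T;H^{-1}(\Omega))$. The initial
conditions make sense because $W(0,T)\hookrightarrow C([0,T];L^2(\Omega))$ and
$Y(0,T)\hookrightarrow C^1([0,T];H^{-1}(\Omega))$. The following result is
classical, see \cite[Chapter~7]{Evans} or \cite[Chapters~III and~IV]{Lions71}
(the substitution $y_\tau=e^{-t/(2\tau)}v$ removes the damping term). It makes no
claim of uniformity in $\tau$.

\begin{Theorem}\label{thm:wellposed}
Let $\tau>0$, $u\in U$, $y_0\in H^1_0(\Omega)$, and $y_1\in L^2(\Omega)$. Then
\eqref{eq:cattaneo} has exactly one solution in $Y(0,T)$ and \eqref{eq:heat} has
exactly one solution in $W(0,T)$. Both depend continuously on the data.
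\end{Theorem}

We denote these solutions by $G_\tau(u)$ and $G(u)$. By linearity,
$G_\tau(u+h)=G_\tau(u)+S_\tau h$ and $G(u+h)=G(u)+Sh$.

\subsection{The Optimal Control Problems}

\begin{Assumption}\label{ass:weak}
We have $\lambda>0$, $\nu\in\{0,1\}$, $y_0\in H^1_0(\Omega)$,
$y_1\in L^2(\Omega)$, and $y_d\in U$, with $y_d\in C([0,T];L^2(\Omega))$ if
$\nu=1$. The set $\Uad\subset U$ is non-empty, closed, and convex.
\end{Assumption}

Under this assumption, both costs are continuous, strongly convex, quadratic
functions of $u\in U$. Hence \eqref{eq:ocp_c} and \eqref{eq:ocp_h} have unique
minimizers $u_\tau^*$ and $u^*$, whose states we call $y_\tau^*$ and $y^*$. The
derivative of the cost at a minimizer is non-negative in the direction of any
other admissible control. For $h:=u_\tau^*-u^*$ this means
\begin{align}
\ip{y^*-y_d}{Sh}+\lambda\ip{u^*}{h}&\ge0,\label{eq:vi_h}\\
\ip{y_\tau^*-y_d}{S_\tau h}
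 +\nu\tau\bigl(y_\tau^*(T)-y_d(T),(S_\tau h)(T)\bigr)
 +\lambda\ip{u_\tau^*}{h}&\le0.\label{eq:vi_c}
\end{align}

The setting of \cite{BPAT} is the following one.

\begin{Assumption}\label{ass:strong}
We have $y_0\in H^3(\Omega)\cap H^1_0(\Omega)$, $y_d\in H^1(0,T;H^1_0(\Omega))$,
$\bar u\in H^1(\Omega)$, and $y_1=\Delta y_0+\bar u\in H^1_0(\Omega)$. For some
$M>0$, the set $\Uad$ is a non-empty, weakly closed, convex subset of
\[
\{u\in H^1(0,T;H^1(\Omega))\mid \|u\|_{H^1(0,T;H^1(\Omega))}\le M,\ u(0)=\bar u\}.
\]
\end{Assumption}

\section{Asymptotic Analysis}
\label{sec:asymptotic}

All our estimates come from the standard energy inequality, which we prove for
completeness.

\begin{Lemma}\label{lem:energy}
For data as in Theorem~\ref{thm:wellposed}, the function $z=G_\tau(u)$ satisfies
\begin{equation}\label{eq:energy}
\int_0^t|z'|^2\dd s+\tau|z'(t)|^2+|\nabla z(t)|^2
\le\|u\|^2+\tau|y_1|^2+|\nabla y_0|^2\qquad\text{for all }t\in[0,T].
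\end{equation}
The same holds for $z=G(u)$, without the terms containing $\tau$.
\end{Lemma}

\begin{proof}
The coefficients $z_k=(z,w_k)\in H^2(0,T)$ and $u_k=(u,w_k)$ satisfy
$\tau z_k''+z_k'+\mu_kz_k=u_k$. Multiplying by $2z_k'$ gives
\[
\bigl(\tau(z_k')^2+\mu_kz_k^2\bigr)'+(z_k')^2=2u_kz_k'-(z_k')^2\le u_k^2 .
\]
We integrate over $(0,t)$ and sum over $k$. For the heat equation we have
$z_k\in H^1(0,T)$, and the computation is the same with $\tau=0$.
\end{proof}

For zero initial data, we obtain in particular
\begin{equation}\label{eq:stability}
\|(Su)'\|\le\|u\|\qquad\text{and}\qquad
|(S_\tau u)(T)|\le\sqrt T\,\|(S_\tau u)'\|\le\sqrt T\,\|u\|.
\end{equation}

\subsection{The Compatibility Condition}

For compatible data, a solution of the heat equation also solves the Cattaneo
equation with a slightly perturbed source. This usual consistency argument will
be needed for the states only.

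\begin{Lemma}\label{lem:compatible}
Let $\tau>0$, $y_0\in H^1_0(\Omega)$, $u\in H^1(0,T;L^2(\Omega))$, and
$y_1=\Delta y_0+u(0)\in H^1_0(\Omega)$. Then $y=G(u)$ satisfies
\[
\|y''\|^2\le\|u'\|^2+|\nabla y_1|^2\qquad\text{and}\qquad y=G_\tau(u+\tau y'').
\]
\end{Lemma}

\begin{proof}
Let $v\in W(0,T)$ solve $v'-\Delta v=u'$ with $v(0)=y_1$. Integrating this
equation and using $y_1=\Delta y_0+u(0)$, we find that $y_0+\int_0^tv\dd s$ solves
\eqref{eq:heat}. By uniqueness, $y'=v$. Thus $y\in Y(0,T)$ and $y'(0)=y_1$, and
Lemma~\ref{lem:energy} for $v$ gives the bound. Adding $\tau y''$ to both sides of
the heat equation proves the identity.
\end{proof}

\subsection{Linear Convergence for a Fixed Control}

The next lemma is the key step. It needs no compatibility.

\begin{Lemma}\label{lem:comparison}
For data as in Theorem~\ref{thm:wellposed}, let $y=G(u)$ and $e=G_\tau(u)-y$. Then
\begin{equation}\label{eq:comparison}
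\|e\|^2+\tau|e(T)|^2\le\tau^2\|y_1-y'\|^2 .
\end{equation}
In particular, \eqref{eq:key} holds.
\end{Lemma}

\begin{proof}
Write $y_\tau=G_\tau(u)$ and $E(t)=\int_0^te\dd s$. Since $e\in W(0,T)$ and
$e(0)=0$, we have $E\in Y(0,T)$ and $E(0)=E'(0)=0$. The difference of the two
state equations is $\tau y_\tau''+e'-\Delta e=0$, and integration over $(0,t)$
turns it into
\[
\tau(y_\tau'-y_1)+E'-\Delta E=0 .
\]
As $y_\tau'=E''+y'$, this says that
\[
\tau E''+E'-\Delta E=\tau(y_1-y').
\]
Now \eqref{eq:comparison} follows from Lemma~\ref{lem:energy} for $E$ at $t=T$,
because $E'=e$. For $y_0=y_1=0$ we have $\|y'\|\le\|u\|$ by \eqref{eq:stability},
which gives \eqref{eq:key}.
\end{proof}

\subsection{Linear Convergence of the Optimal Controls and States}

The constants in the main result are determined by the limit problem and $y_1$.
With $r:=y^*-y_d$, we set
\[
K:=\|r\|+\nu\sqrt T\,|r(T)|,\qquad L:=\|y_1-(y^*)'\|,\qquad
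C_*:=\frac K\lambda+\frac{L}{2\sqrt\lambda}.
\]

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{ass:weak} hold and let $\tau>0$.
\begin{enumerate}
\item[\textup{(i)}] The optimal controls satisfy $\|u_\tau^*-u^*\|\le C_*\tau$.
\item[\textup{(ii)}] If, in addition, $u^*\in H^1(0,T;L^2(\Omega))$ and
$y_1=\Delta y_0+u^*(0)\in H^1_0(\Omega)$, then $(y^*)''\in U$ and
\[
\sup_{0\le t\le T}\bigl|\nabla(y_\tau^*-y^*)(t)\bigr|
\le\bigl(C_*+\|(y^*)''\|\bigr)\,\tau .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $h=u_\tau^*-u^*$, $z=S_\tau h$, and $e=G_\tau(u^*)-y^*$, so that
$y_\tau^*-y_d=r+e+z$. Subtracting \eqref{eq:vi_h} from \eqref{eq:vi_c} gives
\[
\lambda\|h\|^2\le\ip{r}{Sh-S_\tau h}-\nu\tau\bigl(r(T),z(T)\bigr)
-\ip{e+z}{z}-\nu\tau\bigl(e(T)+z(T),z(T)\bigr).
\]
By \eqref{eq:key} and \eqref{eq:stability}, the first two terms on the right add
up to at most $\tau K\|h\|$. In any real Hilbert space we have
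$-(a+b,b)\le\frac14|a|^2$. Hence the last two terms add up to at most
$\frac14(\|e\|^2+\tau|e(T)|^2)$, which is at most $\frac14\tau^2L^2$ by
\eqref{eq:comparison}. Therefore
\[
\lambda\|h\|^2\le\tau K\|h\|+\tfrac14\tau^2L^2,
\]
and solving this quadratic inequality yields $\|h\|\le C_*\tau$.

(ii) We have $y_\tau^*=G_\tau(u_\tau^*)$ and, by Lemma~\ref{lem:compatible},
$y^*=G_\tau(u^*+\tau(y^*)'')$. Thus
\[
y_\tau^*-y^*=S_\tau\bigl(h-\tau(y^*)''\bigr),
\]
and the claim follows from Lemma~\ref{lem:energy} and (i).
\end{proof}

The case $\nu=1$ of the following consequence is the main theorem of \cite{BPAT}.

\begin{Corollary}\label{cor:main}
Let $\lambda>0$, $\nu\in\{0,1\}$, and let Assumption~\ref{ass:strong} hold. There
is a constant $C$, depending only on $\lambda$, $y_0$, $y_d$ and the fixed
quantities $\Omega$, $T$, $M$, such that for all $\tau>0$
\[
\|u_\tau^*-u^*\|_{L^2(0,T;L^2(\Omega))}\le C\tau\qquad\text{and}\qquad
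\|y_\tau^*-y^*\|_{L^2(0,T;H^1_0(\Omega))}\le C\tau .
\]
\end{Corollary}

\begin{proof}
The set $\Uad$ is weakly compact in $H^1(0,T;H^1(\Omega))$ and therefore closed in
$U$, so Assumption~\ref{ass:weak} holds. Since $u^*\in\Uad$, the hypotheses of
Theorem~\ref{thm:main}(ii) hold as well, and both estimates follow. Concerning the
constant, $\|u^*\|$, $\|(u^*)'\|$, and $\|y_1\|_{H^1(\Omega)}$ are bounded in terms
of $y_0$, $\Omega$, $T$, and $M$. Lemmas~\ref{lem:energy} and~\ref{lem:compatible}
then bound $\sup_t|y^*(t)|$, $\|(y^*)'\|$, and $\|(y^*)''\|$ in the same terms.
\end{proof}

\section{Sharpness of the Rate}
\label{sec:example}

The computations in \cite{BPAT} indicate that the order of convergence is exactly
one. We confirm this with an example, which is not needed for the proof above.

Fix $\lambda>0$ and $\nu\in\{0,1\}$, and let $w=w_1$, $\mu=\mu_1$, and
$y_0=y_1=\bar u=0$. We choose
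\[
\varphi(t)=(2t+\mu t^2)\,w,\qquad \Uad=\{c\varphi\mid -1\le c\le1\}.
\]
Then $S\varphi=t^2w$ and $Sw=\mu^{-1}(1-e^{-\mu t})w$ are linearly independent.
Hence there is $y_d=\psi(t)w$ with $\psi\in C_0^\infty(0,T)$ such that
$\ip{y_d}{S\varphi}=0$ and $\ip{y_d}{Sw}=1$. These data satisfy
Assumption~\ref{ass:strong}, and the first identity shows that $u^*=0$ and $y^*=0$.

Lemma~\ref{lem:compatible} gives $S_\tau\varphi=S\varphi-2\tau S_\tau w$, so
$\ip{y_d}{S_\tau\varphi}=-2\tau+\mathcal{O}(\tau^2)$ by \eqref{eq:key}. Minimizing
over $c$, we find for small $\tau$ that $u_\tau^*=c_\tau\varphi$ and
$y_\tau^*=c_\tau S_\tau\varphi$, where
\[
c_\tau=\frac{\ip{y_d}{S_\tau\varphi}}
{\lambda\|\varphi\|^2+\|S_\tau\varphi\|^2+\nu\tau|(S_\tau\varphi)(T)|^2}
=-\frac{2\tau}{\lambda\|\varphi\|^2+\|S\varphi\|^2}+\mathcal{O}(\tau^2).
\]
Thus $\|u_\tau^*-u^*\|/\tau$ and $\|y_\tau^*-y^*\|/\tau$ have positive limits, and
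neither bound in Corollary~\ref{cor:main} can be replaced by $o(\tau)$.

\section{Conclusion and Outlook}
\label{sec:conclusion}

The linear convergence theorem of \cite{BPAT} follows from the energy inequality
\eqref{eq:energy} and the two variational inequalities. For the controls, the
proof needs only Assumption~\ref{ass:weak}, so it covers pointwise control bounds,
the unconstrained problem, incompatible initial data, and the case $\nu=0$.
Additional regularity and compatibility enter only in the gradient estimate for
the states, and there they concern only the limit control and the initial data.

Our constants blow up as $\lambda\to0$, and we make no claim for $\lambda=0$.
Boundary controls and nonlinear couplings with radiative transfer are not covered
either. For these, a natural first question is what replaces \eqref{eq:key}.

\end{document}
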